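# A computational barrier for estimation and variable selection in high-dimensional partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-conditioned sparse linear model, convex methods attain the minimax rate. We show that this fails once a rough nonparametric component is added, assuming the planted clique conjecture. The model has $s$ active variables among $p\ge\max(n,s^2)$ sub-Gaussian covariates, with $s\ln p$ at most a small multiple of $n$. The index is uniform on $[0,1]^d$, and the nonparametric component and the covariate means are Hölder of order $\alpha<d/4$. We determine the minimax squared error for the coefficients up to a factor $\ln^2n$. It is attained by an exhaustive search that differences the data at many scales. When $s$, $p$ and $p/s^2$ grow as powers of $n$, we also determine, under the conjecture, the best polynomial-time rate up to a factor $n^{o(1)}$. It is attained by a convex difference-based estimator. Whenever the nonparametric component slows this rate by a power of $n$, the two rates differ by a power of $n$. There are then Gaussian models in which exhaustive search selects almost all active variables, while every list of $s$ variables computed in polynomial time contains almost none.

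*AMS subject classifications:* primary 62G08; secondary 62J05, 68Q17.

*Keywords:* Difference-based method; Minimax rate; Planted clique; Semiparametric modeling; Variable selection.

## 1. Introduction

The partially linear model (PLM) lets a response depend linearly on covariates $X\in\mathbb R^p$ and in an unspecified way on an index $U\in[0,1]^d$. We observe $n$ independent copies of $(Y,X,U)$, where

$$Y=f(U)+X^\top\beta+\epsilon,\qquad g(U)=\mathrm E(X\mid U),\tag{1}$$

and at most $s$ entries of $\beta$ are nonzero. If $f$ were known and the design well conditioned, a convex program would estimate $\beta$ with squared error of order $s\ln p/n$ [7]. We call this the oracle rate. This paper asks whether fast methods remain optimal when $f$ is unknown and $X$ depends on $U$.

For fixed $p$, one can remove $f$ by differencing observations with nearby indices; see Yatchew [21] and Wang, Brown and Cai [19]. Robins et al. [14,15] studied the closely related expected conditional covariance. When both regression functions have smoothness $\alpha$ and the design density is known, they showed that root-$n$ estimation is possible exactly when $\alpha\ge d/4$. Below this threshold the minimax squared error is $n^{-8\alpha/(4\alpha+d)}$.

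In high dimensions, Müller and van de Geer [13] and Yu et al. [22] obtained the oracle rate for sufficiently smooth nuisance functions. The lower bound for $\beta$ in [22] does not involve smoothness. Han et al. [10] applied the Lasso to pairwise differences. For $d=1$ and $\alpha\le1$, with a smooth density of $U$ given $X$, they obtained the bound $s(\ln p/n)^\alpha$, and the oracle rate in part of the range $\alpha\ge1/4$.

Our starting point is Wang, Cai and Li [18]. They combined differencing with Bayesian subset selection, proved strong selection consistency when $X$ and $U$ are independent, and proposed a Gibbs sampler whose cost per iteration is linear in $p$. Their aim was a method that is both accurate and scalable. Whether these two goals are compatible under confounding was left open.

Known computational lower bounds for prediction in sparse regression use ill-conditioned designs [6,11,23]. Barriers for testing linear functionals are studied in [20]. We are not aware of a barrier for estimating $\beta$ that is caused by the nonparametric component.

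In this paper, $f$ and all coordinates of $g$ have smoothness $\alpha$. Define

$$r_{\rm poly}=\frac{s\ln p}{n}+\min\left\{s\Big(\frac{\ln p}{n^2}\Big)^{\frac{4\alpha}{4\alpha+d}},\ \Big(\frac{s\ln p}{n^2}\Big)^{\frac{2\alpha}{2\alpha+d}}\right\},\tag{2}$$

$$r_{\rm stat}=\frac{s\ln p}{n}+\min\left\{s\Big(\frac{\ln p}{sn^2}\Big)^{\frac{4\alpha}{4\alpha+d}},\ \Big(\frac{s\ln p}{n^2}\Big)^{\frac{2\alpha}{d}}\right\}.\tag{3}$$

Under Conditions A–C below, which include a uniformly distributed index, we prove three results.

1. A convex difference-based estimator has squared error $O(r_{\rm poly})$. This is the oracle rate if $\alpha\ge d/4$.
2. For $\alpha<d/4$, the minimax rate is $r_{\rm stat}$ up to a factor $\ln^2n$.
3. Let $s$, $p$ and $p/s^2$ grow as powers of $n$. Under the planted clique conjecture, no polynomial-time estimator improves on $r_{\rm poly}$ by a power of $n$.

Two constructions drive the proofs. The first uses the covariates alone to learn, at each scale, the directions in which confounding can act, and corrects only those. The second turns a planted clique instance into a sample from a PLM. It runs an autoregression whose innovations absorb the noise of the graph.

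Section 2 gives the procedures and the theoretical results. Section 3 works through an example. Proofs are in Section 4, and Section 5 discusses limitations.

## 2. Multilevel difference-based selection

### 2.1. Model and notation

Let $\mathcal A$ be the support of $\beta$ and put $\Sigma=\mathrm E\,\mathrm{cov}(X\mid U)$. The matrix $\Sigma$ and the functions $f,g$ are unknown, while $s$ and $\alpha$ are known. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Constants $c,C$ depend only on $\alpha$, $d$ and the Hölder radius. Limits are taken as $n\to\infty$.

For $0<h\le1$ set

$$N(h)=n^2h^d,\qquad \delta(h)=\{s\ln p/N(h)\}^{1/2},\qquad t(h)=\min(sh^{2\alpha},1).$$

About $N(h)$ pairs of indices lie within distance $h$. A sparse regression on their differences has squared noise $\delta(h)^2$ and squared bias $h^{2\alpha}t(h)$.

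Let $h_{\rm poly}$ solve $\delta(h)^2=h^{2\alpha}t(h)$, and let $h_{\rm stat}$ solve $\delta(h)=t(h)$. Both lie in $[n^{-2/d},1]$. The minimum in (2) equals $\delta(h_{\rm poly})^2$. For $\alpha<d/4$, the minimum in (3) equals $h_{\rm stat}^{2\alpha}\,\delta(h_{\rm stat})$.

At level $k$, divide $[0,1]^d$ into cubes of side $h_k=2^{-k}$, and write $N_k,\delta_k,t_k$ for the values at $h_k$. Let $k_0$ be the first level with at least $n$ cubes. Let $P_k$ be the $L^2$ projection onto functions that are polynomials of degree less than $\alpha$ on each cube. Its kernel is $h_k^{-d}\rho_k(u,u')$, where $|\rho_k|\le C$ and $\rho_k$ vanishes unless $u,u'$ share a cube. If $\alpha\le1$, then $\rho_k=1$ within cubes.

Split the sample into two halves. Within a half, each cube that contains exactly two observations $i,i'$ supplies a pair. Averaging over these pairs, define

$$\widehat S_k=\operatorname{ave}\ \tfrac12\rho_k(U_i,U_{i'})(X_i-X_{i'})(X_i-X_{i'})^\top,$$

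$$\widehat z_k(b)=\operatorname{ave}\ \tfrac12\rho_k(U_i,U_{i'})(X_i-X_{i'})\{Y_i-Y_{i'}-(X_i-X_{i'})^\top b\}.$$

An empty average is zero. The use of projection kernels follows [14]. The population versions of $\widehat S_k$ and $\widehat z_k(\beta)$ are

$$S_k=\Sigma+\int(g-P_kg)(g-P_kg)^\top,\qquad z_k=\int(g-P_kg)(f-P_kf).$$

Finally, put $\Gamma_k=S_k-S_{k+1}$ and $\|u\|_{\Gamma_k}^2=u^\top\Gamma_ku$.

### 2.2. Estimation procedure

Below, $C_1$ is the constant of Lemma 1, $A=4C_1(1+2^{d/2})$, $C_2$ is sufficiently large and $c_1$ is sufficiently small.

**The convex estimator.** Let $k$ be the largest level $k\ge k_0$ with $\delta_k^2\le h_k^{2\alpha}t_k$, or $k_0$ if there is none. Put $r=C_2\delta_k$. Using one half of the sample, let $\widehat\beta_{\rm cvx}$ minimize $\|b\|_1$ subject to

$$\widehat z_k(b)=u+u'\quad\text{for some }\|u\|\le r,\ \ \|u'\|_\infty\le rs^{-1/2}.\tag{4}$$

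Set $\widehat\beta_{\rm cvx}=0$ if (4) is infeasible. This variant of the Dantzig selector [7] is a second-order cone program.

**The multilevel estimator.** Let $K$ be the largest level $k\ge k_0$ with $\delta_k\le c_1t_k$, or $k_0$ if there is none. Let $T$ be a finite $c_1$-net of the set of $2s$-sparse unit vectors, contained in that set.

1. From the first half, compute $\widehat\Gamma_k=\widehat S_k-\widehat S_{k+1}$ for $k_0\le k<K$.
2. Choose a maximal set $T_k\subseteq T$ whose distinct members satisfy $(w-w')^\top\widehat\Gamma_k(w-w')>2A\delta_k$. By maximality, each $w\in T$ has a representative $\pi_kw\in T_k$ with $(w-\pi_kw)^\top\widehat\Gamma_k(w-\pi_kw)\le2A\delta_k$.
3. From the second half, compute
$$\Psi(w,b)=w^\top\widehat z_{k_0}(b)-\sum_{k=k_0}^{K-1}(\pi_kw)^\top\{\widehat z_k(b)-\widehat z_{k+1}(b)\}.\tag{5}$$
4. Let $\widehat\beta_{\rm ml}$ minimize $\max_{w\in T}|\Psi(w,b)|$ over $s$-sparse $b$.

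**Remark 1.** If $\pi_kw=w$ for all $k$, then (5) telescopes to the score at the finest level, where pairs are scarce. Rounding $w$ to $\pi_kw$ means that these pairs are used in far fewer directions. The telescoping is in the spirit of multilevel Monte Carlo [9].

### 2.3. Selection procedure

A *list* is a set of $s$ variables. Given $\widehat\beta$, let $\widehat{\mathcal A}$ list the $s$ largest values of $|\widehat\beta_j|$. If every active coefficient has magnitude at least $\beta_{\min}$, then

$$|\mathcal A\setminus\widehat{\mathcal A}|\le 2\|\widehat\beta-\beta\|^2/\beta_{\min}^2.\tag{6}$$

To see this, match each missed variable $j$ with its own inactive variable $j'$ on the list. Since $|\widehat\beta_j|\le|\widehat\beta_{j'}|$, these two coordinates contribute at least $\beta_{\min}^2/2$ to the squared error.

### 2.4. Theoretical results

**Condition A (On the dimensions).** $p\ge\max(n,s^2)$ and $s\ln p\le c_0n$, for a sufficiently small constant $c_0$.

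**Condition B (On the design and errors).** $U$ is uniform on $[0,1]^d$, $\mathrm E(\epsilon\mid X,U)=0$ and $\Sigma\succeq I/2$. Also $\|\epsilon\|_{\psi_2}\le4$ and $\|w^\top X\|_{\psi_2}\le4$ for every unit vector $w$.

**Condition C (On the nonparametric components).** The functions $f,g_1,\dots,g_p$ have $\alpha$-Hölder norm, including the supremum norm, at most a fixed $M>0$.

**Condition D (Planted clique conjecture).** Let $m_n$ grow as a power of $n$, and let $s_n\le m_n^{1/2-\eta}$ for a fixed $\eta>0$. Consider testing the random graph $G(m_n,1/2)$ against the same graph with a clique placed on $s_n$ uniformly chosen vertices. For every randomized polynomial-time test, the power is at most the size plus $o(1)$.

Let $\mathcal P$ be the class of models (1) with $|\mathcal A|\le s$ that satisfy Conditions B and C. Call a model *Gaussian* if $U$, $X-g(U)$ and $\epsilon$ are independent and the last two are normal.

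Condition D is the usual hypothesis for computational lower bounds in statistics [2,4,8,12]. As in [4], running time is measured in a real-number model in which Gaussian draws and standard matrix operations are available.

Call a level *admissible* if $k\ge k_0$ and $\delta_k\le1$. The first two lemmas assume Conditions A–C.

**Lemma 1.** *For either half of the sample there is an event $\mathcal E$, determined by that half, with $\Pr(\mathcal E)\to1$ uniformly over $\mathcal P$ and the following properties at every admissible level.*

*(i) On $\mathcal E$, all $4s$-sparse unit vectors $w,w'$ satisfy*
$$|w^\top(\widehat S_k-S_k)w'|\le C_1\delta_k,\qquad |w^\top\{\widehat z_k(\beta)-z_k\}|\le C_1\delta_k.$$

*(ii) For a fixed unit vector $w$ and $x>0$,*
$$\Pr\left[\mathcal E,\ |w^\top\{\widehat z_k(\beta)-z_k\}|>C\{(x/N_k)^{1/2}+x/N_k\}\right]\le2e^{-x}.$$

**Lemma 2.** *We have $I/2\preceq S_k\preceq CI$ and $0\preceq\Gamma_k\preceq CI$. Moreover:*

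*(i) $|w^\top z_k|\le Ch_k^\alpha t_k^{1/2}$ for every $2s$-sparse unit vector $w$.*

*(ii) $|u^\top(z_k-z_{k+1})|\le Ch_k^\alpha\|u\|_{\Gamma_k}$ for every $u\in\mathbb R^p$.*

*(iii) If distinct members of a set $T'$ of $2s$-sparse unit vectors satisfy $\|w-w'\|_{\Gamma_k}^2\ge x>0$, then $\ln|T'|\le Csh_k^{2\alpha}(\ln p)/x$.*

**Remark 2.** By (ii), confounding at a given scale acts only in directions along which the covariate means vary at that scale. By (iii), there are few essentially different sparse directions of this kind. Finding them is a sparse principal component problem, which is the source of the computational difficulty.

The lower bounds use the following family. Fix a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\varphi(u-z)^2=1$. With independent standard normal weights $\omega_z$, put

$$\xi(u)=\sum_z\omega_z\varphi(u/h-z),$$

keeping only the terms whose support meets $[0,1]^d$. For a set $\mathcal A$ of size $s$, let $v=s^{-1/2}1_{\mathcal A}$. For $0<a^2\le\theta\le1/8$, let $\gamma=(\theta^{1/2}v^\top,a)^\top$ and

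$$(X^\top,Y)^\top\mid U\ \sim\ \mathcal N\{\xi(U)\gamma,\ I-\gamma\gamma^\top\}.\tag{7}$$

After averaging over $\omega$, a single observation of $(X,Y)$ is standard normal whatever $\mathcal A$ is. Hiding a parameter from isolated observations by random bumps is a device used in [15,16].

Write $\mathcal G_v(y,Q)$ for the law of a matrix $\mathbf X$ with $n$ rows such that $\mathbf Xv\sim\mathcal N(y,I+Q)$, while $\mathbf X(I-vv^\top)$ is independent of $\mathbf Xv$ and distributed as for a standard Gaussian matrix.

**Lemma 3.** *Let $n^{-2/d}\le h\le1$.*

*(i) Model (7) is a Gaussian PLM with $\Sigma=I-\theta vv^\top$ and $\beta=-a\theta^{1/2}v/(1-\theta)$. If $a^2\le ch^{2\alpha}/\ln n$ and $\theta\le ct(h)/\ln n$, it belongs to $\mathcal P$ with probability tending to one over $\omega$.*

*(ii) Let $R$ be the covariance matrix of $\{\xi(U_i)\}_{i\le n}$ given the indices, minus the identity. After averaging over $\omega$, and given the indices, $\mathbf Y\sim\mathcal N(0,I+a^2R)$ and $\mathbf X\mid\mathbf Y\sim\mathcal G_v(y,Q)$, where*
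$$Q=\theta R(I+a^2R)^{-1},\qquad y=a\theta^{1/2}R(I+a^2R)^{-1}\mathbf Y.$$

*(iii) We have $Q\succeq-I/4$, $\mathrm E\|Q\|_F^2\le C\theta^2N(h)$ and $\mathrm E\|y\|^2\le Ca^2\theta N(h)$. If $h\le n^{-1/d}$, then $\|Q\|\le C\theta\ln n$ with probability tending to one.*

The next lemma generates $\mathcal G_v(y,Q)$ without knowing $v$.

**Lemma 4.** *Let $v\in\mathbb R^m$ be an unknown unit vector and let $\nu>0$ be known. Suppose we are given*
$$B_j=\nu vv^\top+G_j\quad(1\le j\le J),\qquad q=\nu s^{-1/2}v+\zeta,$$
*where all entries of $G_1,\dots,G_J,\zeta$ are independent standard normals. Let $y\in\mathbb R^n$ and the symmetric matrix $Q$ be known, with*
$$\|Q\|\le1/4,\qquad \|Q\|_F+m^{1/2}\|Q\|+s^{1/2}\|y\|\le\nu/3.\tag{8}$$
*In time polynomial in $n,m,J$, one can generate an $n\times m$ matrix whose law is within $Je^{-m/2}+C\nu(3/5)^J$ of $\mathcal G_v(y,Q)$ in total variation.*

**Remark 3.** The matrix $R$ has trace zero, so $Q$ has eigenvalues of both signs. Reductions that produce only positive spikes [2,8] therefore do not apply directly. Brennan and Bresler [3] produce negative spikes through inverse Wishart matrices, for sparsity below the sixth root of the number of samples. Lemma 4 handles both signs without that restriction.

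**Theorem 5 (Rate of the convex estimator).** *Under Conditions A–C, for every $\alpha>0$,*
$$\sup_{\mathcal P}\Pr\big(\|\widehat\beta_{\rm cvx}-\beta\|^2>Cr_{\rm poly}\big)\to0.$$

**Theorem 6 (Minimax rate).** *Suppose that Conditions A–C hold and $\alpha<d/4$.*

*(i) $\sup_{\mathcal P}\Pr(\|\widehat\beta_{\rm ml}-\beta\|^2>Cr_{\rm stat})\to0$.*

*(ii) There is a prior on Gaussian members of $\mathcal P$, each having $s$ equal nonzero coefficients and $\|\beta\|^2\ge cr_{\rm stat}/\ln^2n$, with the following property. For every estimator and every list,*
$$\Pr\big(\|\widehat\beta-\beta\|<\|\beta\|/2\big)\to0,\qquad \Pr\big(|\mathcal A\setminus\widehat{\mathcal A}|<s/4\big)\to0.$$

**Theorem 7 (Computational barrier).** *Suppose that Condition D holds and $\alpha<d/4$. Let $s=\lfloor n^\kappa\rfloor$ and $p=\lceil n^\lambda\rceil$, where*
$$0<\kappa<1-2\alpha/d,\qquad \lambda\ge1,\qquad\lambda>2\kappa.$$
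*For every $\tau>0$ there is a prior on Gaussian members of $\mathcal P$ with the following properties. Each model has $s$ equal nonzero coefficients, $\|\beta\|^2\ge4n^{-\tau}r_{\rm poly}$ and $\|\Sigma-I\|=o(1)$. For every estimator and every list computed in randomized polynomial time, and every fixed $\eta>0$,*
$$\Pr\big(\|\widehat\beta-\beta\|^2\le n^{-\tau}r_{\rm poly}\big)\to0,\qquad \Pr\big(|\widehat{\mathcal A}\cap\mathcal A|\ge\eta s\big)\to0.$$

The probabilities in both lower bounds are averaged over the prior, so the bounds also hold in the worst case over $\mathcal P$. If $\alpha\ge d/4$ or $\kappa\ge1-2\alpha/d$, then $r_{\rm poly}$ is already of the oracle order. Theorem 7 covers all remaining values of $\alpha$ and $\kappa>0$.

**Corollary 8.** *Let $\alpha<d/4$, $s=\lfloor n^\kappa\rfloor$ and $p=\lceil n^\lambda\rceil$, with $0<\kappa<1$, $\lambda\ge1$ and $\lambda>2\kappa$. Assume Condition D for the statements about polynomial time.*

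*(i) Up to a factor $n^{o(1)}$, the oracle rate is attainable over $\mathcal P$ if and only if*
$$\kappa\ge\frac{d-4\alpha}{\max(4\alpha,\ d-2\alpha)}.$$
*It is attainable in polynomial time if and only if $\kappa\ge1-2\alpha/d$.*

*(ii) If $\kappa<1-2\alpha/d$, then $r_{\rm poly}/r_{\rm stat}$ grows at least as a power of $n$. Under the prior of Theorem 7 with $\tau$ small, the list from $\widehat\beta_{\rm ml}$ contains a fraction $1-o_P(1)$ of the active variables. Every polynomial-time list contains a fraction $o_P(1)$.*

**Remark 4.** A Markov chain sampler run for polynomial time is covered by Theorem 7, whatever its prior and difference sequence. This does not contradict [18], where $X$ and $U$ are independent and $f$ is smoother.

**Remark 5.** The gain from exhaustive search concerns squared error and the selection of all but a small fraction of the variables. It does not extend to error-free selection over $\mathcal P$. That class contains the models with one active variable, for which (2) and (3) coincide.

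## 3. An example

Take Lipschitz functions of five indices, so that $\alpha=1$ and $d=5$. The exponents are the same for $\alpha=1/5$ and $d=1$.

Table 1 reports the exponent $e$ for which $\beta_{\min}=n^{-e+o(1)}$ is the threshold for missing only $o(s)$ active variables. The entries are computed from (6) and Theorems 5–7, with $s$ and $p$ as in Corollary 8. They are not simulation results.

**Table 1.** Threshold exponents. The value $1/2$ is that of the linear model.

| $\kappa$ | 1/8 | 1/4 | 4/9 | 1/2 | 3/5 |
|---|---|---|---|---|---|
| Unlimited computation | 17/36 | 1/2 | 1/2 | 1/2 | 1/2 |
| Polynomial time, under Condition D | 4/9 | 4/9 | 4/9 | 13/28 | 1/2 |

For $1/4\le\kappa<3/5$, the nonparametric component leaves the statistical exponent unchanged. Its whole effect on the exponent is computational.

## 4. Technical proofs

We use Bernstein's inequality, Gaussian concentration and net bounds as in [17], together with three standard facts.

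- **Sudakov.** If a centered Gaussian process on a finite set $T'$ has all increments of variance at least $x$, its expected maximum is at least $c(x\ln|T'|)^{1/2}$.
- **Gordon–Chevet.** For a standard Gaussian matrix $G$ with $m$ columns, $\mathrm E\|HG\|\le\|H\|_F+m^{1/2}\|H\|$.
- **Anderson.** Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set.

**Proof of Lemma 1.** Let $n'$ be the size of the half, $D=h_k^{-d}\ge n$ the number of cubes, and $\widehat N$ the number of pairs. Counting gives

$$\mathrm E\widehat N=\binom{n'}2D^{-1}(1-1/D)^{n'-2}\ge cN_k,\qquad \mathrm E\{\widehat N(\widehat N-1)\}\le(\mathrm E\widehat N)^2(1-1/D)^{-4}.$$

Since $\mathrm E\widehat N\le D$, we have $\mathrm{var}(\widehat N)\le C\,\mathrm E\widehat N$. By Chebyshev's inequality and a geometric sum, $\widehat N\ge cN_k$ at all admissible levels, except with probability at most $C/(s\ln p)$.

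Let $V,V'$ be functions of one observation, with conditional means $\mu,\mu'$ given $U$. Choose a cube uniformly, and draw two independent observations conditioned to lie in it. Put

$$W=\tfrac12\rho_k(U_1,U_2)(V_1-V_2)(V_1'-V_2').$$

Each observation has the original marginal law. Hence $W$ has sub-exponential norm at most $C\|V\|_{\psi_2}\|V'\|_{\psi_2}$. The density of $(U_1,U_2)$ is $h_k^{-d}$ on pairs sharing a cube, and the kernel of $P_k$ integrates to one in each argument. Therefore

$$\mathrm EW=\mathrm E(VV')-\int P_k\mu\,P_k\mu'=\mathrm E\,\mathrm{cov}(V,V'\mid U)+\int(\mu-P_k\mu)(\mu'-P_k\mu').$$

With $V=w^\top X$, this equals $w^\top S_kw'$ for $V'=w'^\top X$, and $w^\top z_k$ for $V'=f(U)+\epsilon$.

Given $\widehat N$, the cubes holding pairs form a simple random sample. Given these cubes, the pairs are independent. By Maclaurin's inequality, the average product of $\widehat N$ nonnegative numbers drawn without replacement is at most their population mean to the power $\widehat N$. Apply this to the moment generating functions of $W$ within the cubes. Bernstein's inequality then holds as for independent copies of $W$.

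This gives the bound in (ii) on the event $\widehat N\ge cN_k$, and its analogue for $\widehat S_k$. For (i), take $x=Cs\ln p$ and a union bound over pairs of supports, $1/4$-nets of their unit spheres, and the $O(\ln n)$ admissible levels. Let $\mathcal E$ be the intersection of these events. □

**Proof of Lemma 2.** Clearly $\Sigma\preceq S_k\preceq\mathrm E(XX^\top)\preceq CI$. Taylor's theorem gives $\|\phi-P_k\phi\|_{L^2}\le Ch_k^\alpha$ for $\phi\in\{f,g_1,\dots,g_p\}$.

For a $2s$-sparse unit vector $w$, the $L^2$ norm of $w^\top(g-P_kg)$ is at most $C\|w\|_1h_k^\alpha$ and also at most $C$. The Cauchy–Schwarz inequality gives (i).

The ranges of the projections are nested. With $\Delta_k=P_{k+1}-P_k$, it follows that

$$\Gamma_k=\int(\Delta_kg)(\Delta_kg)^\top,\qquad z_k-z_{k+1}=\int\Delta_kg\,\Delta_kf.$$

Thus $0\preceq\Gamma_k\preceq S_k$, and Cauchy–Schwarz gives (ii).

The diagonal entries of $\Gamma_k$ are at most $Ch_k^{2\alpha}$. For $\zeta\sim\mathcal N(0,\Gamma_k)$,

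$$\mathrm E\max_{w\in T'}w^\top\zeta\le(2s)^{1/2}\,\mathrm E\|\zeta\|_\infty\le Ch_k^\alpha(s\ln p)^{1/2}.$$

Sudakov's inequality gives (iii). □

**Proof of Lemma 3.** Regressing $Y$ on $X$ in (7) gives the stated $\Sigma$ and $\beta$, together with

$$g=\theta^{1/2}v\xi,\qquad f=a\xi/(1-\theta),$$

and an independent normal error of variance at most one. There are at most $Cn^2$ weights, so $\max|\omega_z|\le3(\ln n)^{1/2}$ with probability tending to one.

The bumps have bounded overlap. On this event, therefore, $\|\xi\|_\infty\le C(\ln n)^{1/2}$ and the Hölder norm of $\xi$ is at most $Ch^{-\alpha}(\ln n)^{1/2}$. The assumptions on $a$ and $\theta$ then give Condition C and $\sup_u\|g(u)\|\le1$. The latter implies the sub-Gaussian bound in Condition B. This proves (i).

Since $\mathrm{var}\,\xi(u)=1$, the averaged covariance between observations $i$ and $i'$ is $1\{i=i'\}I+R_{ii'}\gamma\gamma^\top$. Thus $(\mathbf Xv,\mathbf Y)$ is centered Gaussian with covariance

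$$\begin{pmatrix}I+\theta R&a\theta^{1/2}R\\ a\theta^{1/2}R&I+a^2R\end{pmatrix},$$

and the remaining directions of $\mathbf X$ are independent standard normals. Conditioning on $\mathbf Y$ gives (ii).

We have $R\succeq-I$, so $I+a^2R\succeq7I/8$. Consequently $Q\succeq-I/4$, $\|Q\|\le2\theta\|R\|$ and $\|Q\|_F\le2\theta\|R\|_F$. Given the indices, $\|y\|^2$ has mean at most $2a^2\theta\|R\|_F^2$.

The entries of $R$ are bounded by one. They vanish unless $i\ne i'$ and $\|U_i-U_{i'}\|_\infty<2h$. Hence $\mathrm E\|R\|_F^2\le4^dN(h)$, and $\|R\|$ is at most the largest number of such neighbors of one index. If $h\le n^{-1/d}$, each neighbor count is conditionally binomial with mean at most $4^d$. Their maximum is then at most $C\ln n$ with probability tending to one. □

**Proof of Lemma 4.** Put

$$H=\{2I-(I+Q)^{-1}\}^{1/2}-I.$$

An eigenvalue $x\in[-1/4,1/4]$ of $Q$ corresponds to the eigenvalue $\{1+x/(1+x)\}^{1/2}-1$ of $H$, whose absolute value is at most $|x|$. So $\|H\|\le\|Q\|$ and $\|H\|_F\le\|Q\|_F$. Also $(I+H)^2\preceq6I/5$.

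Start from a standard Gaussian $n\times m$ matrix $\mathbf X_0$. For $j=1,\dots,J$, put $V_j=H\mathbf X_{j-1}/\nu$ and

$$\mathbf X_j=2^{-1/2}\left\{\mathbf X_{j-1}+V_jB_j+(I-V_jV_j^\top)^{1/2}G_j'\right\},\tag{9}$$

where $G'_j$ is a fresh standard Gaussian $n\times m$ matrix. At the last step only, append the column $(2s)^{1/2}y/\nu$ to $V_J$ and the row $q^\top$ to $B_J$. If some $\|V_j\|>1$, stop and output zero. Otherwise output $\mathbf X_J$.

Given the past, the noise in $V_jB_j$ has independent columns with covariance $V_jV_j^\top$. The last term in (9) completes this covariance to the identity. Until it is stopped, the chain therefore has the law of the ideal chain

$$\mathbf X_j=2^{-1/2}\left(\mathbf X_{j-1}+H\mathbf X_{j-1}vv^\top+E_j\right)+1\{j=J\}\,yv^\top,$$

where the $E_j$ are independent standard Gaussian matrices.

In the ideal chain, the directions orthogonal to $v$ remain standard normal and independent of $\mathbf X_jv$. The covariance $\Omega_j$ of $\mathbf X_jv$ satisfies $\Omega_0=I$ and

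$$\Omega_j=\tfrac12(I+H)\Omega_{j-1}(I+H)+\tfrac12I.$$

By the choice of $H$, the matrix $I+Q$ is a fixed point. All these matrices commute, so

$$\Omega_j=I+Q-\{(I+H)^2/2\}^jQ.$$

Thus $\Omega_j$ has eigenvalues in $[3/4,5/4]$, and $\|\Omega_J-I-Q\|_F\le\nu(3/5)^J$. The mean of $\mathbf X_Jv$ is $y$. By Pinsker's inequality, the ideal output is within $C\nu(3/5)^J$ of $\mathcal G_v(y,Q)$.

It remains to bound the probability of stopping. For $j<J$, the ideal $\mathbf X_j$ is centered Gaussian with covariance at most $5I/4$. The inequalities of Anderson and Gordon–Chevet, with Gaussian concentration, give

$$\|H\mathbf X_j\|\le(5/4)^{1/2}\left(\|Q\|_F+2m^{1/2}\|Q\|\right)$$

except with probability $e^{-m/2}$. On these $J$ events, (8) implies that every $\|V_j\|\le1$, including the augmented $V_J$. □

**Proof of Theorem 5.** By the choice of level, $h_k^{2\alpha}t_k\le C\delta_k^2$ and $\delta_k^2\le Cr_{\rm poly}$. Moreover $\delta_k^2\le\max(2^dc_0,n^{-2\alpha/d})$, which is as small as we need.

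Work on $\mathcal E$. By Lemmas 1(i) and 2(i), the $s$ largest coordinates of $\widehat z_k(\beta)$ have Euclidean norm at most $r$ when $C_2$ is large. The other coordinates are then at most $rs^{-1/2}$ in magnitude. So $\beta$ satisfies (4).

Put $e=\widehat\beta_{\rm cvx}-\beta$. Since $\|\widehat\beta_{\rm cvx}\|_1\le\|\beta\|_1$, we have $\|e\|_1\le2s^{1/2}\|e\|$. Feasibility of both vectors gives

$$e^\top\widehat S_ke\le2r\|e\|+2rs^{-1/2}\|e\|_1\le6r\|e\|.$$

Sort the coordinates of $e$ by magnitude and cut them into blocks of size $s$. The block norms sum to at most $\|e\|+s^{-1/2}\|e\|_1\le3\|e\|$. Lemma 1(i) now yields

$$e^\top\widehat S_ke\ge(1/2-9C_1\delta_k)\|e\|^2\ge\|e\|^2/4.$$

Hence $\|e\|\le24r$. □

**Proof of Theorem 6(i).** Take $c_0\le2^{-d}c_1^2$, so that $\delta_K\le c_1$ in all cases. Work on the events of Lemma 1 for both halves.

*Step 1: the representatives.* Let $k_0\le k<K$. For $u\in T-T$, Lemma 1(i) gives $|u^\top(\widehat\Gamma_k-\Gamma_k)u|\le A\delta_k$. Therefore

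$$\|w-\pi_kw\|_{\Gamma_k}^2\le3A\delta_k\qquad(w\in T),\tag{10}$$

and distinct members of $T_k$ have squared $\Gamma_k$-distance at least $A\delta_k$. By Lemma 2(iii),

$$\ln|T_k|\le Cx_k,\qquad x_k=sh_k^{2\alpha}(\ln p)/\delta_k=N_kh_k^{2\alpha}\delta_k.$$

The ratio $\delta_k/t_k$ increases with $k$, so $\delta_k\le t_k$. This gives $\ln p\le x_k\le N_k$.

*Step 2: the score at the truth.* The sets $T_k$ are independent of the second half. Apply Lemma 1(ii) with $x=Cx_k$ and a union bound. Except with probability $O(\ln n/p)$, for all $k_0\le k<K$ and $k'\in\{k,k+1\}$,

$$\max_{w\in T_k}|w^\top\{\widehat z_{k'}(\beta)-z_{k'}\}|\le Ch_k^\alpha\delta_k^{1/2}.$$

Replacing every $\widehat z_k(\beta)$ in (5) by $z_k$ gives

$$w^\top z_K+\sum_{k=k_0}^{K-1}(w-\pi_kw)^\top(z_k-z_{k+1}).$$

Combining Lemma 1(i), Lemma 2 and (10), we obtain

$$\max_{w\in T}|\Psi(w,\beta)|\le C\Big(\delta_{k_0}+h_K^\alpha t_K^{1/2}+\sum_{k=k_0}^{K-1}h_k^\alpha\delta_k^{1/2}\Big).\tag{11}$$

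Here $\delta_{k_0}^2\le Cs\ln p/n$. The summands are proportional to $h_k^{\alpha-d/4}$, so they increase geometrically.

If some level $k\ge k_0$ satisfies $\delta_k\le c_1t_k$, then $\delta_K\asymp t_K$ and $h_K\asymp h_{\rm stat}$. The right side of (11) is then at most $Cr_{\rm stat}^{1/2}$. Otherwise the sum is empty and $h_K^\alpha t_K^{1/2}\le t_K\le\delta_{k_0}/c_1$, which gives the same bound.

*Step 3: identification.* Let $b\ne\beta$ be $s$-sparse, put $e=\beta-b$, and choose $w\in T$ within $c_1$ of $e/\|e\|$. Since $\widehat z_k(b)-\widehat z_k(\beta)=\widehat S_ke$, Lemma 1(i) gives

$$\Psi(w,b)-\Psi(w,\beta)\ge w^\top S_Ke+\sum_{k=k_0}^{K-1}(w-\pi_kw)^\top\Gamma_ke-C\delta_K\|e\|.$$

The first term is at least $(1/2-Cc_1)\|e\|$. By (10) and $\Gamma_k\preceq CI$, the sum is at most $C\delta_K^{1/2}\|e\|$ in absolute value. These constants do not depend on $c_1$. For $c_1$ small, the right side is thus at least $\|e\|/4$.

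Taking $b=\widehat\beta_{\rm ml}$ and using its minimizing property,

$$\|\widehat\beta_{\rm ml}-\beta\|\le8\max_{w\in T}|\Psi(w,\beta)|\le Cr_{\rm stat}^{1/2}.\qquad\square$$

**Proof of Theorem 6(ii).** The fraction of $s$-sets that meet a given one in more than $s/2$ points is at most $2^s(s/p)^{s/2}\le(16/p)^{s/4}$. A greedy choice therefore gives at least $(p/16)^{s/4}$ sets with pairwise intersections at most $s/2$. Draw $\mathcal A$ uniformly from this family.

Either event in the statement allows $\mathcal A$ to be identified. By Fano's inequality, it suffices to show that the law of the data given $\mathcal A$ has Kullback–Leibler divergence $o(s\ln p)$ from a law that does not depend on $\mathcal A$.

Suppose the first term of (3) is the larger. Take $f=0$, $g=0$, standard normal $X$ and $\epsilon$, and $\|\beta\|^2=s\ln p/(n\ln^2n)$. The divergence from the model with $\beta=0$ is $n\|\beta\|^2/2=o(s\ln p)$.

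Otherwise use (7) with

$$h=h_{\rm stat},\qquad a^2=ch^{2\alpha}/\ln n,\qquad\theta=ct(h)/\ln n.$$

Then $a^2\le\theta$ and $\|\beta\|^2\ge a^2\theta\ge c'r_{\rm stat}/\ln^2n$. As the reference law, keep the indices and $\mathbf Y$ as in Lemma 3(ii), and make $\mathbf X$ an independent standard Gaussian matrix. Since $x-\ln(1+x)\le x^2$ for $x\ge-1/4$, the divergence is

$$\tfrac12\mathrm E\{\|y\|^2+\operatorname{tr}Q-\ln\det(I+Q)\}\le C\theta^2N(h)\le Cs\ln p/\ln^2n.$$

Finally, condition $\omega$ on the event in Lemma 3(i). This places the prior on $\mathcal P$ and changes all probabilities by $o(1)$. □

**Proof of Theorem 7.** Fix $0<\sigma<\min(\tau/2,\lambda-2\kappa)$. Put

$$h=h_{\rm poly},\quad a^2=n^{-\sigma}h^{2\alpha},\quad\theta=n^{-\sigma}t(h),\quad m_0=\lceil s^2n^\sigma\rceil,\quad m=4m_0.$$

For large $n$, the assumptions on $\alpha,\kappa,\lambda$ give $h\le n^{-1/d}$ and $m\le p$. In particular $r_{\rm poly}\le2\delta(h)^2$.

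Let $\mathcal A$ be a uniform $s$-subset of $\{1,\dots,m\}$, and use model (7). Then

$$\|\beta\|^2\ge n^{-2\sigma}\delta(h)^2\ge4n^{-\tau}r_{\rm poly},\qquad\|\Sigma-I\|=\theta\to0.$$

As before, conditioning $\omega$ so that the model lies in $\mathcal P$ changes probabilities by $o(1)$. We therefore work with unconditioned $\omega$.

By (6), an estimator with squared error at most $\|\beta\|^2/4$ lists at least half of $\mathcal A$. So it suffices to prove the claim about lists. Given a polynomial-time listing procedure, we build a test for a clique of size $s$ in a graph on $m_0$ vertices. These sizes satisfy the requirements of Condition D. Steps 1 and 2 use devices from [4,5,12]. In Steps 1–3, statements about laws refer to the planted case.

*Step 1: supplying a diagonal.* Draw $m$ fair bits and let $D$ be the number of ones. If $D<m_0$, which has probability $o(1)$, accept the null. Otherwise embed the graph by a uniform random injection into the positions holding a one. Fill in all other edges by fair bits, and put the original $m$ bits on the diagonal of the adjacency matrix. Call the image of the clique $\mathcal A$.

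Compare this with the following target law: $\mathcal A$ is uniform, the entries in $\mathcal A\times\mathcal A$ equal one, and all other entries on or above the diagonal are independent fair bits. The likelihood ratio of the target to our construction is

$$2^s\binom Ds\Big/\binom ms=\{1+O_P(m^{-1/2}+s/m)\}^s=1+o_P(1),$$

because $s^2=o(m)$. The two laws are thus within $o(1)$ in total variation.

*Step 2: Gaussian copies.* Let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density and take $\mu=1/\ln n$. On and above the diagonal, replace each one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection sampling from $\phi_0$. A fair bit is mapped to a law within

$$\int(\phi_\mu-2\phi_0)_+\le e^{-c\ln^2n}$$

of $\mathcal N(0,1)$. The total error over all entries is $o(1)$.

Let $J=\lceil\ln^2n\rceil$. Join each entry with $2J+1$ fresh standard normals, and apply an orthogonal matrix whose first column is constant and positive. This produces $2J+2$ independent unit-variance copies, with the mean divided by $(2J+2)^{1/2}$. Use different copies above and below the diagonal. Up to $o(1)$ in total variation, we obtain

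$$B_j=\nu vv^\top+G_j\quad(0\le j\le J),\qquad\nu=\mu s(2J+2)^{-1/2}\asymp s/\ln^2n,$$

with independent standard Gaussian matrices $G_j$.

*Step 3: a sample from the PLM.* Draw the indices and $\mathbf Y$ as in Lemma 3(ii), and compute $y$ and $Q$. None of this requires $\mathcal A$. We have $N(h)h^{2\alpha}t(h)=s\ln p$ and $t(h)\le sh^{2\alpha}$. Lemma 3(iii) therefore gives

$$\mathrm E\|Q\|_F^2+s\,\mathrm E\|y\|^2\le Cn^{-2\sigma}s^2\ln p.$$

It also gives $\|Q\|\le Cn^{-\sigma}\ln n$ with probability tending to one, so that $m^{1/2}\|Q\|\le Csn^{-\sigma/2}\ln n$. Thus (8) holds with probability tending to one. Accept the null if it fails.

For each $i\le m$, apply Lemma 4 to $B_1,\dots,B_J$, taking the $i$th row of $B_0$ as $q^\top$. Append $p-m$ independent standard normal columns, and run the listing procedure on the resulting data.

For $i=\min\mathcal A$, the vector $q$ has the law required by Lemma 4. In that run, the joint law of $\mathcal A$ and the data is within $o(1)$ of their law under our prior.

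*Step 4: the test.* In each of the $m$ lists, replace any variable beyond $m$ by an unused vertex. Reject the null if one of the resulting sets spans at least $(1/2+\eta^2/4)\binom s2$ edges of the graph from Step 1. The whole test takes polynomial time.

Hoeffding's inequality and a union bound apply to all $s$-sets at once, with total error at most $m^se^{-c\eta^4s^2}=o(1)$. Under the null, they show that no $s$-set reaches the threshold. Under the alternative, an $s$-set with at least $\eta s$ clique vertices has expected edge density at least $1/2+\eta^2/2-o(1)$, so every such set reaches the threshold.

The test thus has size $o(1)$ and power at least $\Pr(|\widehat{\mathcal A}\cap\mathcal A|\ge\eta s)-o(1)$. Condition D forces this probability to zero. □

**Proof of Corollary 8.** Ignore logarithms. The two entries of the minimum in (3) are at most $s/n$ exactly when $\kappa\ge(d-4\alpha)/(4\alpha)$ and $\kappa\ge(d-4\alpha)/(d-2\alpha)$, respectively. In (2), the first entry always exceeds $s/n$ by a power of $n$. The second is at most $s/n$ exactly when $\kappa\ge1-2\alpha/d$. Theorems 5–7 give (i).

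Each entry of the minimum in (3) is smaller than the corresponding entry in (2) by a power of $n$. If $\kappa<1-2\alpha/d$, the oracle rate is also smaller than $r_{\rm poly}$ by a power of $n$. Hence $r_{\rm stat}=o(n^{-\tau}r_{\rm poly})$ for small $\tau$. Part (ii) follows from (6) and Theorems 6(i) and 7. □

## 5. Discussion

In the setting of Corollary 8, differencing followed by convex sparse regression attains the best exponent available in polynomial time, assuming the planted clique conjecture. It is not minimax unless its exponent is that of the oracle rate. The unused information lies in how the covariance of the differenced covariates changes with scale. The barrier needs no collinearity, since $\Sigma$ tends to the identity in the hard models.

Several restrictions remain. The upper bounds use a known uniform law for $U$ and known values of $s$ and $\alpha$. An unknown rough design density can change the rates in related problems [1]. We have given $f$ and $g$ the same smoothness, and the minimax bounds differ by a factor $\ln^2n$. The computational bound is conditional, requires $p$ to be polynomial in $n$, and uses the fact that $\Sigma$ is unknown. We do not know whether a gap persists when $\Sigma$ is known.

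## References

[1] P.M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170, 2026.

[2] Q. Berthet, P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, COLT, 2013.

[3] M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT, 2020.

[4] M. Brennan, G. Bresler, W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, COLT, 2018.

[5] M. Brennan, G. Bresler, W. Huleihel, Universality of computational lower bounds for submatrix detection, COLT, 2019.

[6] R.-D. Buhai, J. Ding, S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, COLT, 2024.

[7] E. Candès, T. Tao, The Dantzig selector: statistical estimation when p is much larger than n, Ann. Statist. 35 (2007) 2313–2351.

[8] C. Gao, Z. Ma, H.H. Zhou, Sparse CCA: adaptive estimation and computational barriers, Ann. Statist. 45 (2017) 2074–2101.

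[9] M.B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607–617.

[10] F. Han, Z. Ren, Y. Zhu, Pairwise difference estimation of high dimensional partially linear model, arXiv:1705.08930, 2017.

[11] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409, 2024.

[12] Z. Ma, Y. Wu, Computational barriers in minimax submatrix detection, Ann. Statist. 43 (2015) 1089–1116.

[13] P. Müller, S. van de Geer, The partial linear model in high dimensions, Scand. J. Stat. 42 (2015) 580–608.

[14] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[15] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

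[16] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020) 3589–3618.

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[18] J. Wang, X. Cai, R. Li, Variable selection for partially linear models via Bayesian subset modeling with diffusing prior, J. Multivariate Anal. 183 (2021) 104733.

[19] L. Wang, L.D. Brown, T.T. Cai, A difference based approach to the semiparametric partial linear model, Electron. J. Stat. 5 (2011) 619–641.

[20] J. Xie, D. Huang, Linear functional testing with general loadings in sparse regression: separation rates and computational barriers, arXiv:2605.21360, 2026.

[21] A. Yatchew, An elementary estimator of the partial linear model, Econ. Lett. 57 (1997) 135–143.

[22] Z. Yu, M. Levine, G. Cheng, Minimax optimal estimation in partially linear additive models under high dimension, Bernoulli 25 (2019) 1289–1325.

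[23] Y. Zhang, M.J. Wainwright, M.I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, COLT, 2014.
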